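# Tail Guarantees in Preference Games: Risk-Neutral Self-Play Is Minimax and Risk-Averse Self-Play Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive preference games replace the expected payoff of Nash Learning from Human Feedback (NLHF) by a risk measure, in order to protect the lower tail of preference outcomes. Existing theory shows how to reach their equilibria. We ask what tail those equilibria have when preferences come from a population of annotators.

Ordinary NLHF is already minimax for all law-invariant convex risk measures at once, and the minimax value is the risk of a uniform random variable. Risk-averse self-play loses this guarantee. For every entropic risk, and every continuous coherent risk other than the mean, it can be strictly worse than NLHF under the measure it was trained on. Its worst-case mean win rate is exactly $\alpha/2$ for $\mathrm{CVaR}_\alpha$ and $\Theta(e^{-\tau/4})$ for entropic risk at level $\tau$. Risk-*seeking* self-play is minimax for the lower tail.

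The reversal persists at every fixed KL weight, even without preference cycles. In the limit of a decisive judge, CVaR self-play retains more than a $1-\alpha$ fraction of the reference probability of the worst responses, however weak the regularization.

## 1 Introduction

A language model can win most comparisons and still sometimes produce a response that nearly every annotator rejects. NLHF (Munos et al., 2024) guarantees an average win rate of one half against every opponent. On its face, this says little about such failures.

Horwitz, Gonzales, Mazumdar and Ratliff (2026) therefore introduced *risk-sensitive preference games* (RSPGs). Each response is scored by a risk measure of its win rate against the opponent's draw, and the policy is trained by self-play. They establish convergence, stability and sample complexity bounds, and report empirical robustness at no cost in average performance. None of those bounds concerns the tail of the equilibrium itself. This leaves a basic question: *what tail does self-play guarantee, and does risk aversion improve it?*

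The answer turns on the two roles that a response has in self-play. It is a candidate for the policy, and it is a challenger that punishes the policy's mistakes. Risk aversion discounts large wins. A challenger that overwhelmingly defeats some of the policy's responses therefore gets little credit for doing so, and those responses survive.

### 1.1 Contributions

For CVaR at a level $\alpha\le 1/2$, we obtain the following exact worst-case values for unregularized equilibria.

| Policy | Mean win rate | $\mathrm{CVaR}_\alpha$ of the win rate |
|---|---|---|
| Best possible | $1/2$ | $\alpha/2$ |
| NLHF | $1/2$ | $\alpha/2$ |
| $\mathrm{CVaR}_\alpha$ self-play | $\alpha/2$ | $0$ |

- **NLHF has the best worst-case tail.** We characterize the win-rate laws of Nash policies and show that they are minimax for every averse criterion. The same tail bound holds against the reference policy at every KL weight (Theorem 1).
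- **Risk aversion fails its own criterion.** Three responses and three annotator types suffice, for every entropic or non-neutral coherent risk (Theorem 2). We find the resulting loss in mean win rate exactly for CVaR, and up to absolute constants for entropic risk (Theorem 3).
- **Optimism protects the lower tail.** Self-play with the conjugate, risk-seeking functional is minimax (Theorem 4).
- **The reversal does not need cycles.** We solve the regularized game for a decisive judge. Risk aversion keeps more of the worst responses, and removing the plug-in estimation bias increases this effect (Theorem 5 and Corollary 1).

### 1.2 Related Work

**Risk-sensitive games.** RSPGs use the action-dependent risk aversion of Mazumdar, Panaganti and Shi (2024). That work and Zhang and Mazumdar (2026) study when risk-averse equilibria are tractable. It is classical that equilibrium and security strategies can differ outside zero-sum games (Aumann and Maschler, 1972). We measure this difference for RSPGs.

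**Maximal lotteries.** Unregularized NLHF computes a maximal lottery (Fishburn, 1984). Its worst-case welfare is studied by Charikar, Ramakrishnan, Wang and Wu (2024) and by Gölz, Haghtalab and Yang (2025).

The closest earlier argument is in Section 4 of Charikar et al. They condition a maximal lottery on a set of candidates and apply the triangle inequality. Our Lemma 2(a) extends that argument to arbitrary policies, and the unregularized lower bound in Theorem 1 is essentially their inequality read as stochastic dominance. The converse, the regularized bound, the minimax statement and the analysis of risk-sensitive equilibria are the contributions here.

The extension subtracts the score component of the preference matrix, as in Jiang, Lim, Yao and Ye (2011). The converse builds on Landau's (1953) idea for characterizing score sequences. A recent preprint (arXiv:2612.20914) connects a percentile criterion for lotteries to the Caccetta–Häggkvist conjecture. Quantiles are not concave and lie outside our scope.

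**Alignment with ranked responses.** Gui, Gârbacea and Veitch (2024) and Balashankar et al. (2025) compute win rates and KL divergences from reference quantiles in a continuum limit. The latter also design reward transformations for worst-of-$N$ performance. Theorem 5 uses the same device for the RSPG fixed point.

## 2 Preference Game Preliminaries

Fix a prompt and a finite response set. A preference matrix has entries $P(y,z)\in[0,1]$ with $P(y,z)+P(z,y)=1$. Write $P(\mu,\nu)=\mu^\top P\nu$, and identify responses with point masses.

We call $P$ a *population* if, for $y\ne z$, $P(y,z)$ is the probability that a random ranking puts $y$ above $z$. This includes Bradley–Terry models and all their mixtures. A ranking that puts $x$ above $z$ puts $x$ above $y$ or $y$ above $z$. Every population is therefore *triangular*:
$$P(x,z)\le P(x,y)+P(y,z). \tag{1}$$
Our guarantees need only (1), and our counterexamples are all populations.

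**Definition 1 (Risk attitude).** A *risk attitude* is a nondecreasing, law-invariant functional $\mathcal R$ on bounded random variables with $\mathcal R[0]=0$ and $\mathcal R[X+c]=\mathcal R[X]+c$. We require continuity along uniformly bounded sequences that converge in law. The attitude is *averse* if it is concave, and *coherent* if it is also positively homogeneous.

Averse attitudes are convex risk measures with the sign chosen so that larger is better. The two used in the experiments of Horwitz et al. are
$$\mathrm{CVaR}_\alpha[X]=\max_t\Big\{t-\tfrac1\alpha\mathbb E(t-X)_+\Big\},\qquad \mathrm{Ent}_\tau[X]=-\tfrac1\tau\log\mathbb E e^{-\tau X},$$
with $0<\alpha<1$ and $\tau>0$. Throughout, $U$ is uniform on $[0,1]$, $B_p$ is Bernoulli with mean $p$, and
$$h(p):=\mathcal R[B_p].$$

Write $X\succeq X'$ if $\mathbb E(t-X)_+\le\mathbb E(t-X')_+$ for all $t$. This is second-order stochastic dominance. We use the standard fact that $X\succeq X'$ implies $\mathcal R[X]\ge\mathcal R[X']$ for every averse $\mathcal R$ (Föllmer and Schied, 2016, Section 4.5). In particular, $\mathcal R\le\mathbb E$.

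**Self-play equilibria.** The risk-adjusted preference operator is
$$(\mathcal P_{\mathcal R}\pi)_y=\mathcal R[P(y,Z)],\qquad Z\sim\pi.$$
For $\beta>0$ and a reference policy $\pi_{\rm ref}$ of full support, an *$(\mathcal R,\beta)$-equilibrium* satisfies
$$\pi(y)\propto\pi_{\rm ref}(y)\exp\big((\mathcal P_{\mathcal R}\pi)_y/\beta\big). \tag{2}$$
An *$(\mathcal R,0)$-equilibrium* is a policy supported on the maximizers of $\mathcal P_{\mathcal R}\pi$. Equilibria exist by the Brouwer and Kakutani theorems, and we do not assume uniqueness. By continuity, limit points of solutions of (2) as $\beta\to0$ are $(\mathcal R,0)$-equilibria. A *Nash policy* is an $(\mathbb E,0)$-equilibrium.

**Definition 2 (Security level).** With $Y\sim\pi$, let
$$\mathrm{Sec}_{\mathcal R}(\pi)=\min_x\mathcal R[P(Y,x)].$$

This evaluates the win rate of a sampled response against the strongest challenger. For averse $\mathcal R$, concavity shows that allowing mixed challengers does not change the minimum.

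## 3 Tail Guarantees in Risk-Sensitive Preference Games

All proofs are in the appendix.

### 3.1 The Tail Law of Risk-Neutral Self-Play

**Theorem 1 (NLHF is minimax for every averse criterion).**

1. Let $W$ take finitely many values in $[0,1]$. Its law is that of $P(Y,\nu)$ for some triangular $P$, some Nash policy $\pi$ with $Y\sim\pi$, and some opponent $\nu$, if and only if
$$\mathbb EW\ge\tfrac12\quad\text{and}\quad W-\mathbb EW+\tfrac12\succeq U.$$
2. For triangular $P$ and every $\beta>0$, every $(\mathbb E,\beta)$-equilibrium satisfies $P(Y,\pi_{\rm ref})\succeq U$.
3. For triangular $P$ and averse $\mathcal R$, every Nash policy satisfies $\mathrm{Sec}_{\mathcal R}(\pi)\ge\mathcal R[U]$. Moreover,
$$\inf_P\max_\pi\mathrm{Sec}_{\mathcal R}(\pi)=\mathcal R[U],$$
whether the infimum is over triangular matrices or over populations.

One policy thus attains the minimax value for all averse criteria, without knowing which will be used.

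**The RSPG payoff.** The conclusion also holds when risk is taken over the opponent's draw. For a Nash policy and an independent $Z\sim\nu$, the law of $P(Y,Z)$ is a mixture of laws that dominate $U$. CVaR and entropic risk are convex functions of the law, so for both,
$$\pi^\top\mathcal P_{\mathcal R}\nu\ge\mathcal R[P(Y,Z)]\ge\mathcal R[U].$$
On the equally spaced circular populations of Appendix B, a uniform opponent holds every policy to $\mathcal R[U]+o(1)$. Hence NLHF is also minimax for the unregularized RSPG payoff.

**Learned judges.** Suppose (1) fails by at most $\eta$. Then $(P+\eta\mathbf 1\mathbf 1^\top)/(1+2\eta)$ is triangular and has the same Nash policies. These policies therefore satisfy $P(Y,\nu)\succeq(1+2\eta)U-\eta$.

### 3.2 Risk Aversion Fails Its Own Criterion

**Example 1.** Give the rankings $1\succ2\succ3$, $\;2\succ3\succ1$ and $3\succ1\succ2$ the weights $u+\varepsilon$, $\;\frac12-\varepsilon$ and $\frac12-u$. Then
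$$P_{u,\varepsilon}=\begin{pmatrix}\frac12&\frac12+\varepsilon&u+\varepsilon\\ \frac12-\varepsilon&\frac12&\frac12+u\\ 1-u-\varepsilon&\frac12-u&\frac12\end{pmatrix}. \tag{3}$$
Take $u=0.01$ and let $\varepsilon\downarrow0$, so that 99% of annotators prefer response 3 to response 1. The Nash policy plays response 1 with probability $0.02$, and its $\mathrm{CVaR}_{1/4}$ security level is $0.47$. The $\mathrm{CVaR}_{1/4}$ equilibrium plays response 1 with probability $0.755$, and its security level is $0.01$.

**Theorem 2 (Risk aversion is self-defeating).** Let $\mathcal R$ be entropic, or coherent and different from $\mathbb E$.

1. There is a population (3) on which every $(\mathcal R,0)$-equilibrium satisfies
$$\mathrm{Sec}_{\mathcal R}(\pi)<\mathcal R[U]\quad\text{and}\quad\mathrm{Sec}_{\mathbb E}(\pi)<\tfrac12.$$
For a suitable reference and all small $\beta>0$, every $(\mathcal R,\beta)$-equilibrium also satisfies $\mathcal R[P(Y,\pi_{\rm ref})]<\mathcal R[U]$.
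2. For every $\beta>0$ there are a population (3), a reference and an $(\mathcal R,\beta)$-equilibrium with $P(\pi,\pi_{\rm ref})<\frac12$.

On the instance in part 1, NLHF is strictly better in both mean and tail. Among coherent attitudes, the expectation is therefore the only one whose self-play equilibria are minimax for that same attitude. Part 2 shows that no finite KL weight ensures that the trained policy even ties its reference.

### 3.3 The Performance Tax

Let $\mathsf W(\mathcal R)$ be the infimum of $\mathrm{Sec}_{\mathbb E}(\pi)$ over triangular matrices and their $(\mathcal R,0)$-equilibria. Thus $\mathsf W(\mathbb E)=\frac12$.

**Theorem 3 (Worst-case win rate).**

1. For coherent $\mathcal R$,
$$\mathcal R[U]\le\mathsf W(\mathcal R)\le\tfrac12-\tfrac12\max_p\big(p-h(p)\big).$$
For triangular $P$ and every $\beta>0$, every $(\mathcal R,\beta)$-equilibrium also satisfies $P(\pi,\pi_{\rm ref})\ge\mathcal R[U]$.
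2. $\mathsf W(\mathrm{CVaR}_\alpha)=\alpha/2$. For $\alpha\le\frac12$, the infimum of $\mathrm{Sec}_{\mathrm{CVaR}_\alpha}$ over the same equilibria is $0$.
3. For $\tau\ge14$,
$$\tfrac1{34}\,e^{-\tau/4}\le\mathsf W(\mathrm{Ent}_\tau)\le4\,e^{-\tau/4}.$$

All upper bounds hold within the class of populations.

CVaR self-play guarantees for its *mean* exactly what NLHF guarantees for its *tail*. The entropic loss is larger. NLHF secures an entropic value $\mathrm{Ent}_\tau[U]\ge(\log\tau)/\tau$, while even the mean win rate of an entropic equilibrium can be exponentially small.

### 3.4 Optimistic Self-Play

Define the conjugate attitude $\mathcal R^*[X]=-\mathcal R[-X]$. For example, $\mathrm{CVaR}_\alpha^*$ averages the best $\alpha$ fraction of outcomes.

**Theorem 4 (Optimism is minimax).** Let $\mathcal R$ be averse.

1. For triangular $P$, every $(\mathcal R^*,0)$-equilibrium satisfies $\mathrm{Sec}_{\mathcal R}(\pi)\ge\mathcal R[U]$.
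2. Suppose $\mathcal R$ is entropic. Let $\mathcal C$ be any class of preference matrices closed under transposition and under deleting responses. Every $(\mathcal R^*,0)$-equilibrium of every matrix in $\mathcal C$ satisfies
$$\mathrm{Sec}_{\mathcal R}(\pi)\ge\inf_{P'\in\mathcal C}\max_\sigma\mathrm{Sec}_{\mathcal R}(\sigma;P').$$

Part 2 does not require (1). It shows that optimistic self-play remains minimax when the number of responses, the number of annotators or the size of the margins is restricted.

### 3.5 Decisive Judges at Fixed Regularization

The examples above use preference cycles. Now order the responses $1,\dots,n$ from worst to best. Call $(P,\pi_{\rm ref})$ *$\delta$-decisive* if, for every $y$,
$$\pi_{\rm ref}\big\{z:\ |P(y,z)-\mathbf 1\{z\le y\}|>\delta\big\}\le\delta.$$
For example, the Bradley–Terry judge $P(y,z)=1/(1+e^{z-y})$ with a uniform reference is $\delta$-decisive for all large $n$.

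**Theorem 5 (Equilibrium under a decisive judge).** Fix a risk attitude $\mathcal R$ and $\beta>0$, and set
$$\rho=\int_0^1e^{-h(p)/\beta}\,dp.$$
For an equilibrium $\pi$, let $F_y=\pi\{z\le y\}$. As $\delta\to0$, uniformly over $\delta$-decisive instances, their equilibria and $y$,
$$\frac{\pi(y)}{\pi_{\rm ref}(y)}=\rho\,e^{h(F_y)/\beta}+o(1),$$
$$P(\pi,\pi_{\rm ref})\to1-\frac1\rho\int_0^1p\,e^{-h(p)/\beta}dp,\qquad \mathrm{KL}(\pi\|\pi_{\rm ref})\to\log\rho+\frac1\beta\int_0^1h.$$

Since $h(0)=0$, the worst responses keep a fraction $\rho$ of their reference probability. We call $\rho$ the *retention*.

**Corollary 1.** Let $\mathcal R$ be entropic, or coherent and different from $\mathbb E$. The following hold in the limit of Theorem 5.

1. At every $\beta$, retention is strictly larger than the NLHF value $\beta(1-e^{-1/\beta})$.
2. NLHF, at a different KL weight, reaches the same retention with strictly smaller KL divergence.
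3. For $\mathrm{CVaR}_\alpha$ and every $\beta$, retention exceeds $1-\alpha$, and the win rate against the reference is at most $(1+\alpha)/2$.
4. For CVaR and entropic risk, replace $\mathcal R$ by the expectation $\mathcal R_m$ of its $m$-sample plug-in estimator. Retention is nondecreasing in $m$, from the NLHF value at $m=1$ to the value for $\mathcal R$ as $m\to\infty$.

The mean dynamics of uncorrected plug-in self-play are stationary at the equilibria of $\mathcal R_m$. For a decisive judge, the estimation bias therefore helps to suppress the worst responses.

## 4 Numerical Illustration

The table evaluates the formulas of Theorem 5. The KL weights are chosen so that all three policies have the same divergence from the reference.

| Self-play attitude | $\beta$ | KL | Retention | Win rate against reference |
|---|---|---|---|---|
| Averse, $\mathrm{CVaR}_{1/4}$ | 0.042 | 2.70 | 0.76 | 0.62 |
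| Neutral | 0.100 | 2.70 | 0.10 | 0.90 |
| Seeking, $\mathrm{CVaR}^*_{1/4}$ | 0.146 | 2.70 | 0.037 | 0.95 |

The averse player gives the same score to the bottom three quarters of its own responses, so it has no reason to move probability among them. These figures are limits as $\delta\to0$ at fixed $\beta$, and the proof needs $\delta e^{1/\beta}$ to be small.

## 5 Conclusion

For preferences that come from a population, the Nash condition already controls the whole win-rate distribution as well as any policy can in the worst case. Aversion to the opponent's draw weakens this control, while optimism preserves the minimax guarantee for the chosen criterion.

Our results concern exact equilibria with risk over the opponent. They do not contradict the experiments of Horwitz et al., which measure tails across prompts after finite training. They also do not cover risk over prompts or annotator groups. Two quantities remain open: the exact value of $\mathsf W(\mathcal R)$ for general coherent $\mathcal R$, and the entropic rate when the best equilibrium is selected.

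## Appendix A: Two Core Lemmas

**Lemma 1.** A random variable $X$ on a finite probability space with measure $\pi$ satisfies $X\succeq U$ if and only if $\mathbb E[X\mathbf 1_S]\ge\pi(S)^2/2$ for every set $S$.

*Proof.* Sufficiency follows from the identities
$$\mathbb E(t-X)_+=\max_S\{t\pi(S)-\mathbb E[X\mathbf 1_S]\},\qquad\mathbb E(t-U)_+=\max_{0\le s\le1}\{ts-s^2/2\}.$$
For necessity, take $t=\pi(S)$ in them. ∎

Given a policy $\pi$, define
$$b(y)=P(y,\pi),\qquad D(y,z)=P(y,z)-b(y)+b(z).$$
Extend both to distributions by averaging. When a set of positive mass appears as an argument, it stands for $\pi$ conditioned on that set.

**Lemma 2.** Let $P$ be triangular, let $\pi$ be any policy, and let $Y\sim\pi$.

(a) For every $\nu$, both $D(Y,\nu)$ and $D(\nu,Y)$ have mean $\frac12$ and dominate $U$.

(b) For disjoint sets $S,L$ of positive mass, $D(S,L)\ge(\pi(S)+\pi(L))/2$.

*Proof.* The matrix $D$ satisfies (1) and $D(y,z)+D(z,y)=1$. Both properties extend to distributions. Since $b(\pi)=\frac12$, we also have $D(\pi,\nu)=D(\nu,\pi)=\frac12$.

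(a) Let $s=\pi(S)\in(0,1)$, and let $T$ be the complement of $S$. By (1),
$$\tfrac12=sD(S,\nu)+(1-s)D(T,\nu)\le D(S,\nu)+(1-s)D(T,S).$$
Also $\frac12=D(\pi,S)=\frac s2+(1-s)D(T,S)$. Subtracting gives $D(S,\nu)\ge s/2$. This holds for $s=1$ as well, so Lemma 1 applies. The same argument applies to $D^\top$.

(b) Let $s=\pi(S)$, $l=\pi(L)$ and $d=\frac12-D(S,L)$. Let $T$ be the complement of $S\cup L$, with mass $t$. If $t=0$, then $D(\pi,L)=\frac12$ gives $d=0$. Otherwise, $D(\pi,L)=D(\pi,S)=\frac12$ gives
$$t\big(D(T,L)-\tfrac12\big)=sd,\qquad t\big(D(T,S)-\tfrac12\big)=-ld.$$
Multiplying $D(T,L)\le D(T,S)+D(S,L)$ by $t$ yields $sd\le-ld+t(\frac12-d)$. Hence $d\le t/2$, which is the claim. ∎

## Appendix B: Risk-Neutral and Optimistic Self-Play

**Circular populations.** Place the responses at distinct points of a circle of length one. Cut the circle at a uniform point, and rank the responses by clockwise distance from the cut, with the farthest ranked best. For $y\ne z$, $P(y,z)$ is then the clockwise distance from $y$ to $z$.

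### B.1 Proof of Theorem 1

**Step 1: Necessity in part 1.** A Nash policy has $b\le\frac12$, with equality on its support. Hence
$$P(Y,\nu)=D(Y,\nu)+\tfrac12-b(\nu).$$
The added constant is nonnegative, so Lemma 2(a) gives both conditions.

**Step 2: Sufficiency in part 1.** Let $W$ take the values $w_i$ with probabilities $\pi_i>0$, and put $d_i=w_i-\mathbb EW+\frac12$. By Lemma 1, the vector $(\pi_id_i)$ lies in the polytope
$$\Big\{v:\ \sum_{i\in S}v_i\ge f(S)\ \text{for all }S,\quad\sum_iv_i=\tfrac12\Big\},\qquad f(S)=\pi(S)^2/2.$$
The function $f$ is supermodular. By Shapley (1971), this polytope is the convex hull of the vectors of increments of $f$ along orderings. So $d$ is a convex combination of vectors
$$d_i^\sigma=\pi\{j:\ j\text{ is below }i\text{ in }\sigma\}+\pi_i/2.$$
Equivalently, $d=Q\pi$ for a population $Q$.

Add a new response $x$, and define
$$P(i,j)=1-Q(i,j)+d_i-d_j,\qquad P(i,x)=w_i=1-P(x,i).$$
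For a single ranking, the first expression is $d_i^\sigma-d_j^\sigma$ when $i$ is above $j$, and $1+d_i^\sigma-d_j^\sigma$ when $i$ is below $j$. Both lie in $[0,1]$, so $P$ is a preference matrix.

Condition (1) says that the entries around every directed triangle sum to at least 1. For three old responses, this sum is 3 minus the corresponding sum for $Q$, and the latter is at most 2. Through $x$, the sum is
$$P(i,j)+P(j,x)+P(x,i)=2-Q(i,j)\ge1.$$
Finally, $P(i,\pi)=\frac12$ and $P(x,\pi)=1-\mathbb EW\le\frac12$. Thus $\pi$ is Nash, and $P(Y,x)$ has the law of $W$.

**Step 3: Part 2.** By (2), $\pi_{\rm ref}\propto\pi e^{-b/\beta}$. The factor $e^{-b/\beta}$ decreases in $b$, so $\pi_{\rm ref}$ is a mixture of the conditionings of $\pi$ on sublevel sets $L=\{b\le t\}$. By Lemma 1 and linearity, it suffices to prove
$$\pi(S)P(S,L)\ge\pi(S)^2/2$$
for every such $L$ and every nonempty $S$.

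Let $l=\pi(L)$. Let $S_1=S\cap L$ and $S_2=S\setminus L$ have masses $s_1$ and $s_2$, and omit any term of zero mass below. Counting only pairs inside $S_1$ gives $s_1P(S_1,L)\ge s_1^2/(2l)$. Since $b(S_2)\ge b(L)$, Lemma 2(b) gives
$$P(S_2,L)\ge D(S_2,L)\ge\frac{s_2+l}2\ge\frac{s_2}{2(1-l)},$$
where the last step uses $s_2+l\le1$. By Cauchy–Schwarz,
$$\pi(S)P(S,L)\ge\frac{s_1^2}{2l}+\frac{s_2^2}{2(1-l)}\ge\frac{(s_1+s_2)^2}2.$$

**Step 4: Part 3.** Step 1 gives $P(Y,x)\succeq U$ for every $x$, and hence the lower bound.

For the upper bound, take the circular population on $n$ equally spaced points, indexed clockwise modulo $n$. Given any $\pi$, choose $x\in\{0,\dots,n-1\}$ to maximize $\sum_{0\le i<x}(\pi_i-1/n)$. Then $\pi_{x-1}+\dots+\pi_{x-j}\ge j/n$ for every $j<n$. In other words,
$$\Pr[P(Y,x)\le j/n]\ge j/n.$$
So $P(Y,x)$ can be coupled to lie below $U+1/n$, and $\mathrm{Sec}_{\mathcal R}(\pi)\le\mathcal R[U]+1/n$. ∎

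### B.2 Proof of Theorem 4

We have $\mathcal R[P(Y,x)]=1-(\mathcal P_{\mathcal R^*}\pi)_x$. At an $(\mathcal R^*,0)$-equilibrium, every $x$ in the support $S$ therefore attains the minimum $\gamma=\mathrm{Sec}_{\mathcal R}(\pi)$.

For part 1, choose $x\in S$ with the smallest value of $b$. Then $P(Y,x)\ge D(Y,x)\succeq U$, so $\gamma\ge\mathcal R[U]$.

For part 2, let $P'\in\mathcal C$ be the restriction of $P^\top$ to $S$. For every policy $\sigma$ on $S$,
$$\sum_{x\in S}\pi_x\sum_{y\in S}\sigma_ye^{-\tau P'(y,x)}=\sum_{y\in S}\sigma_y\sum_{x\in S}\pi_xe^{-\tau P(x,y)}=e^{-\tau\gamma}.$$
Some inner sum on the left is at least $e^{-\tau\gamma}$. Hence $\mathrm{Sec}_{\mathcal R}(\sigma;P')\le\gamma$. ∎

## Appendix C: The Three-Response Game

**Lemma 3.** Let $\mathcal R\ne\mathbb E$ be coherent. Then $h(p)/p$ is nondecreasing, $h(p)<p$ on $(0,1)$, and $\mathcal R[U]\ge\int_0^1h$.

*Proof.* Every $[0,1]$-valued variable with mean $q$ dominates $B_q$. For $t\in[0,1]$, this gives $th(p)=\mathcal R[tB_p]\ge h(tp)$, which is the first claim.

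Suppose $h(p)=p$ for some $p\in(0,1)$. For bounded $X$ with mean zero and small $t>0$, we have $p+tX\succeq B_p$, so $\mathcal R[X]\ge0$. Together with $\mathcal R\le\mathbb E$, this forces $\mathcal R=\mathbb E$, a contradiction.

Finally, apply monotonicity and concavity to $U\ge\frac1n\sum_{j=1}^n\mathbf 1\{U\ge j/n\}$, and let $n\to\infty$. ∎

The first two claims also hold for entropic risk, because its $h$ is strictly convex. Put $k(p)=\mathcal R[B_p/2]$. In the coherent case $k=h/2$, and in the entropic case $k(p)=-\tau^{-1}\log(1-p+pe^{-\tau/2})$. In both cases $k(p)<p/2$ on $(0,1)$, and $k$ is strictly increasing wherever it is positive.

**Lemma 4.** Let $\mathcal R$ be as in Theorem 2. Fix $p\in(0,1)$ with $u:=k(p)>0$. As $\varepsilon\downarrow0$, all $(\mathcal R,0)$-equilibria of $P_{u,\varepsilon}$ converge to $(p,1-p,0)$. Consequently,
$$\mathcal R[P(Y,3)]\to k(p)+k(1-p),\qquad\mathbb EP(Y,3)\to k(p)+\tfrac{1-p}2. \tag{4}$$

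*Proof.* Let $r=\mathcal P_{\mathcal R}\pi$ and $0<\varepsilon<\frac12-u$. Translation invariance gives three implications.

- If $\pi_3=0$, then $r_1=r_2+\varepsilon$, so $\pi_2=0$.
- If $\pi_2=0$, then $r_3=r_1+\frac12-u-\varepsilon$, so $\pi_1=0$.
- If $\pi_1=0$, then $r_2=r_3+u$, so $\pi_3=0$.

Hence $\pi$ has full support and $r_1=r_2=r_3$. Monotonicity and $\mathcal R\le\mathbb E$ give
$$\tfrac12-\varepsilon\le r_2=r_1\le\tfrac12+\varepsilon-(\tfrac12-u)\pi_3.$$
So $\pi_3\to0$ and $r_3\to\frac12$. At a limit point $(p',1-p',0)$, the third row has value $\frac12-u+k(p')$. Thus $k(p')=u$, and $p'=p$. The law of $P(Y,3)$ therefore converges to that of $u+B_{1-p}/2$, which gives (4). ∎

### Proof of Theorem 2

**Step 1: The choice of $p$.** The second limit in (4) is always below $\frac12$. We need a $p$ that puts the first below $\mathcal R[U]$.

For coherent $\mathcal R$, let $s(p)=(h(p)+h(1-p))/2$. This function is continuous, $s(0)=\frac12$, and its average is $\int h\in(0,\frac12)$. It therefore takes a value strictly between $0$ and $\int h\le\mathcal R[U]$ at some $p\in(0,1)$. Replacing $p$ by $1-p$ if necessary ensures $k(p)>0$.

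For entropic $\mathcal R$, take $p=\frac12$. Then
$$\exp\big(\tau(2k(\tfrac12)-\mathcal R[U])\big)=\frac{(1-e^{-\tau})/\tau}{(1+e^{-\tau/2})^2/4}=\frac{\tanh(\tau/4)}{\tau/4}<1.$$

**Step 2: Part 1.** Fix a small $\varepsilon$. By Lemma 4, both strict inequalities hold against response 3, uniformly over the $(\mathcal R,0)$-equilibria. Replacing response 3 by $\pi_{\rm ref}$ changes every win rate by at most $1-\pi_{\rm ref}(3)$, which we choose small. Every limit point of $(\mathcal R,\beta)$-equilibria as $\beta\to0$ is an $(\mathcal R,0)$-equilibrium, so the regularized claim follows.

**Step 3: Part 2.** Take $\varepsilon=0$ and $k(\frac12)<u<\frac14$. Let $\pi=(\frac{1-\eta}2,\frac{1-\eta}2,\eta)$ and $r=\mathcal P_{\mathcal R}\pi$. Define $\pi_{\rm ref}\propto\pi e^{-r/\beta}$, so that $\pi$ satisfies (2). Since $\sum_y\pi_y(b(y)-\frac12)=0$, the quantity $P(\pi_{\rm ref},\pi)-\frac12$ is a positive multiple of
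$$\sum_y\pi_y\big(e^{(1/2-r_y)/\beta}-1\big)\big(b(y)-\tfrac12\big).$$
Let $\eta\to0$. For $y=1,2$ we have $r_y\to\frac12$ and $b(y)-\frac12=O(\eta)$, so these two terms are $o(\eta)$. For $y=3$,
$$r_3\to\tfrac12-u+k(\tfrac12)<\tfrac12,\qquad b(3)\to\tfrac34-u>\tfrac12.$$
The sum is therefore $c\eta+o(\eta)$ with $c>0$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Coherent Risk

Let $\pi$ be any policy, $Z\sim\pi$ and $r=\mathcal P_{\mathcal R}\pi$. Write $P(x,Z)=b(x)+D(x,Z)-b(Z)$. Superadditivity and Lemma 2(a) give
$$r_x\ge b(x)+\mathcal R[U]+\mathcal R[-b(Z)].$$
Concavity gives $\pi^\top r\le\mathcal R[P(\pi,Z)]=1+\mathcal R[-b(Z)]$. Subtracting and averaging over $x\sim\nu$,
$$P(\pi,\nu)\ge\mathcal R[U]+(\pi-\nu)^\top r.$$
At an $(\mathcal R,0)$-equilibrium, the last term is nonnegative for every $\nu$. At an $(\mathcal R,\beta)$-equilibrium with $\nu=\pi_{\rm ref}$, it equals
$$\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\beta\,\mathrm{KL}(\pi_{\rm ref}\|\pi)\ge0.$$
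This proves both lower bounds in part 1.

The upper bound is trivial for $\mathcal R=\mathbb E$. Otherwise it follows from (4), because $p-h(p)$ attains its maximum in the closure of $\{h>0\}$.

For CVaR, $\mathcal R[U]=\alpha/2$ and $h(p)=(p-1+\alpha)_+/\alpha$, so the two bounds agree. If $\alpha\le\frac12$, letting $p\downarrow1-\alpha$ sends the first limit in (4) to zero. This proves part 2.

### D.2 Entropic Risk: Lower Bound

Put $\kappa=e^{-\tau/2}$ and $\Lambda(y)=\sum_z\pi_ze^{-\tau P(y,z)}$. At an equilibrium there is a $\lambda$ such that $\Lambda\ge\lambda$, with equality on the support. Jensen's inequality gives $\lambda=\sum_y\pi_y\Lambda(y)\ge\kappa$.

Fix a challenger $x$. Let $g(y)=P(y,x)$ and $w=\mathbb Eg(Y)$. The sets $S$ and $T$ below are subsets of the support of $\pi$.

**Step 1: $\tau w\lambda\ge\kappa/8$.** The set $S=\{g\le2w\}$ has mass at least $\frac12$. For $y\in S$, (1) gives $P(y,z)\le2w+P(x,z)$.

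Average $\Lambda(y)$ over $\pi$ conditioned on $S$. By Jensen's inequality, the terms with $z\in S$ contribute at least $\pi(S)\kappa$. The other terms contribute at least
$$e^{-2\tau w}\sum_{z\notin S}\pi_ze^{-\tau P(x,z)}\ge e^{-2\tau w}\big(\lambda-\pi(S)e^{-\tau(1-2w)}\big).$$
Hence
$$2\tau w\lambda\ge(1-e^{-2\tau w})\lambda\ge\pi(S)(\kappa-\kappa^2)\ge\kappa/4.$$

**Step 2: $\lambda\le144w/\tau$.** First suppose that $g\le\frac{11}{12}$ on the support. Convexity of the exponential gives
$$\lambda\le\Lambda(x)=\mathbb Ee^{-\tau(1-g(Y))}\le\kappa^2+\tfrac{12}{11}e^{-\tau/12}w.$$
Since $\kappa^2\le\lambda/2$ and $e^{-\tau/12}\le12/\tau$, we get $\lambda\le27w/\tau$.

Otherwise, some $z_0$ in the support has $g(z_0)>\frac{11}{12}$. Let $T=\{g>\frac1{12}\}$, so that $0<\pi(T)\le12w$. Define
$$q=\tfrac16\,\pi(\cdot\mid T)+\tfrac56\,\delta_x,$$
and let $y$ maximize $P(\cdot,q)$ over $T\cup\{x\}$. We have $P(z_0,q)>\frac{55}{72}$ and $P(x,q)\le\frac{42}{72}$, so $y\in T$. Moreover $\frac16+\frac56g(y)>\frac{55}{72}$, so $g(y)>\frac{43}{60}$.

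Apply Lemma 2(a) to the policy $q$. For $Z\sim q$, the choice of $y$ gives $P(y,Z)\ge D(y,Z)\succeq U$. Thus $\mathbb Ee^{-\tau P(y,Z)}\le1/\tau$, and
$$\sum_{z\in T}\pi_ze^{-\tau P(y,z)}\le\frac{6\pi(T)}\tau\le\frac{72w}\tau.$$
For $z$ in the support but outside $T$, (1) gives $P(y,z)\ge g(y)-g(z)>\frac35$. These terms contribute at most $e^{-3\tau/5}\le\lambda/2$ to $\Lambda(y)=\lambda$. The claim follows.

**Step 3: Combine.** The two steps give $1152\,w^2\ge\kappa$, so $w\ge e^{-\tau/4}/34$.

### D.3 Entropic Risk: Upper Bound

We choose the equilibrium first and then fit a circular population to it. Put $M=e^{\tau/4}$, so that $\kappa=M^{-2}$. For $\tau\ge14$ we have $\tau/M\le\frac12$.

Let $n=\lceil2\tau\rceil$. Give the responses $0,\dots,n+1$ the weights
$$a_0=\tau M,\qquad a_1=0,\qquad a_2=\dots=a_{n+1}=a,$$
where $a\in(0,1/\kappa)$ solves
$$\prod_j\frac{1+a_j}{1-\kappa a_j}=e^\tau. \tag{5}$$
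A solution exists because the factor for $j=0$ is at most $2+M^2<e^\tau$, while the product of the others increases continuously from 1 to infinity. By (5), $n\log(1+a)\le\tau$. Hence $a\le1$ and $na\le2\tau$.

With cyclic indices, let the clockwise gap from $j$ to $j+1$ be
$$\ell_j=\frac1\tau\log\frac{1+a_{j+1}}{1-\kappa a_j}>0.$$
The gaps sum to one by (5), so they define a circular population. Let $\pi_j=a_j/\sum_ia_i$ and $\lambda=(1-\kappa)/\sum_ia_i$.

For $i\notin\{j,j+1\}$ we have $P(j,i)=\ell_j+P(j+1,i)$. Treating the other two terms separately gives
$$\Lambda(j)-\kappa(1-\kappa)\pi_j=e^{-\tau\ell_j}\big(\Lambda(j+1)+(1-\kappa)\pi_{j+1}\big).$$
Since $(1-\kappa)\pi_j=\lambda a_j$, the constant $\lambda$ satisfies the same recursion. Thus
$$\Lambda(j)-\lambda=e^{-\tau\ell_j}\big(\Lambda(j+1)-\lambda\big).$$
Going once around the circle shows that $\Lambda\equiv\lambda$, so $\pi$ is an equilibrium. Its win rate against response 1 satisfies
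$$P(\pi,1)\le\ell_0+(1-\pi_0)\le-\frac1\tau\log\Big(1-\frac\tau M\Big)+\frac{na}{\tau M}\le\frac4M.\qquad∎$$

## Appendix E: Decisive Judges

### E.1 Proof of Theorem 5

Let $r=\mathcal P_{\mathcal R}\pi$. Since $0\le r\le1$, equation (2) gives $\pi\le e^{1/\beta}\pi_{\rm ref}$. For $\delta<\frac12$, each $y$ lies in its own exceptional set, so $\pi_y\le\delta e^{1/\beta}$. For $Z\sim\pi$ we also have
$$\mathbb E\big|P(y,Z)-\mathbf 1\{Z\le y\}\big|\le\delta(1+e^{1/\beta}). \tag{6}$$
The laws on $[0,1]$ form a compact space in the Wasserstein metric, so $\mathcal R$ is uniformly continuous on them. By (6), $r_y=h(F_y)+o(1)$ uniformly.

Inverting (2),
$$\pi_{\rm ref}(y)=\frac{\pi_ye^{-r_y/\beta}}{\sum_z\pi_ze^{-r_z/\beta}}.$$
Up to $o(1)$, the denominator is a Riemann sum for $\rho$ with mesh at most $\delta e^{1/\beta}$. This proves the formula for the likelihood ratio.

By (6), $P(\pi,z)=1-F_z+o(1)$. The sums $\sum_z\pi_{\rm ref}(z)P(\pi,z)$ and $\sum_y\pi_y\log(\pi_y/\pi_{\rm ref}(y))$ are then, up to $o(1)$, Riemann sums for the two stated limits. ∎

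### E.2 Proof of Corollary 1

**Part 1.** This follows from $h(p)<p$ on $(0,1)$.

**Part 2.** Let $\phi=h/\beta$. Since $0<\rho<1$, there is a $\beta'>0$ such that $\psi(p)=p/\beta'$ satisfies $\int e^{-\psi}=\rho$. The ratio $\phi/\psi$ is nondecreasing, so for some $p_0$ we have $\phi\le\psi$ before $p_0$ and $\phi\ge\psi$ after it. With $c=\psi(p_0)$, the mean value theorem gives
$$e^{-\phi}-e^{-\psi}\ge e^{-c}(\psi-\phi)$$
on both sides of $p_0$, strictly wherever $\phi\ne\psi$. The two functions differ because $h$ is not linear. Integrating gives $\int\phi>\int\psi$, and the KL formula of Theorem 5 gives the claim.

**Part 3.** For CVaR, $h=0$ on $[0,1-\alpha]$, and $\rho=1-\alpha+\alpha\beta(1-e^{-1/\beta})$. The density $e^{-h/\beta}/\rho$ is constant on $[0,1-\alpha]$, and its remaining mass lies to the right of that interval. Its mean is therefore at least $(1-\alpha)/2$.

**Part 4.** The functional $\mathcal R_m$ is a risk attitude. Its Bernoulli profile is $h_m(p)=\mathbb Eh(\bar B_m)$, where $\bar B_m$ is the average of the first $m$ terms of an i.i.d. sequence of copies of $B_p$. For CVaR and entropic risk, $h$ is convex. Since $\mathbb E[\bar B_m\mid\bar B_{m+1}]=\bar B_{m+1}$, Jensen's inequality gives $h_m\ge h_{m+1}$. Finally, $h_1(p)=p$, and $h_m\to h$ by the law of large numbers. ∎
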